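# Clustering with Advice: A Short Proof of the Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashtiani and Ben-David bounded the number of points an expert must cluster in order to learn a representation for $k$-means. We give a short proof of their bound, $\tilde O\big((k+\mathrm{Pdim}(\mathcal F)+\log\frac1\delta)/\epsilon^2\big)$, using only the Sauer–Shelah lemma and Hoeffding's inequality. For $(\eta,\epsilon)$-unique mappings we obtain excess error $(1+c)\epsilon$ for every fixed $c>0$. The original statement suppresses this constant. We show that its literal reading, $c=0$, is false, so the range $c>0$ is the best possible.

## 1 Motivation

A data set can be clustered in many incompatible ways, and the right one depends on the task. Ashtiani and Ben-David [1, 2] let an expert describe the task by clustering a small random sample. The learner then picks a mapping from a class $\mathcal F$, aiming to make $k$-means on the mapped data agree with the expert. Their main theorem bounds the sample size by the pseudo-dimension of $\mathcal F$, provided that near-optimal $k$-means solutions are close to the optimal one.

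We address three questions about this theorem.

- How much machinery does the proof need?
- Which learner attains the bound?
- What accuracy does the uniqueness assumption allow?

Our answer to the first is that it suffices to *count* the substantially different clusterings that $\mathcal F$ can produce. The whole proof is in Section 6. The appendix examines the limits of the statement, and the proof does not depend on it.

## 2 Background

**Semi-supervised clustering.** Supervision is often supplied as pairwise constraints, which are either imposed on the clustering [3] or used to learn a metric [4]. The framework of [1] adds a statistical guarantee for the resulting partition. Its uniqueness assumption is an additive form of the approximation stability of Balcan, Blum and Gupta [5].

**The previous proof.** The only earlier argument we know is that of [1, 2]. It reduces learning to uniform convergence over $\mathcal F$, and then to a binary class indexed by pairs of mappings and permutations. A stability lemma, proved through an intermediate Voronoi partition, transfers covers of $\mathcal F$ to that class. Two results are then imported from [6]: a uniform convergence theorem for infinite classes, and a bound on covering numbers.

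We keep the idea of [1] that nearby mappings give nearby clusterings (see also [7]), but obtain it by adding two inequalities. The binary class, the intermediate partition, the transfer of covers and the uniform convergence theorem are no longer needed. We prove the counting bound directly.

**Borrowed techniques.** Minimizing empirical error over a net is due to Benedek and Itai [8]. They also showed that learning under a fixed distribution does not require uniform convergence; see [9] for a recent account. Our Proposition 2 adapts that phenomenon to $k$-means. Lemma 2 is the classical sampling argument of Dudley [10] and Pollard [11]. Adding two optimality inequalities is a standard device in stability analysis, as in [12].

## 3 The Model

We use the protocol of [1, 2]. The learner knows a finite data set $X$, the number of clusters $k$, and a class $\mathcal F$ of mappings $X\to[0,1]^n$. The expert holds a target clustering $C^*$ of $X$.

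1. A subset $S\subseteq X$ of size $m$ is drawn uniformly.
2. The expert reveals the partition $C^*|_S$.
3. The learner returns a mapping $\hat f\in\mathcal F$.
4. All of $X$ is clustered by $k$-means under $\hat f$.

## 4 Problem Formulation

### 4.1 Definitions

A *$k$-clustering* is a map $C:X\to[k]$, considered up to renaming the labels. For nonempty $S\subseteq X$, let

$$\Delta_S(C,C')=\min_{\sigma}\ \frac{2}{|S|}\,\big|\{x\in S:\sigma(C(x))\ne C'(x)\}\big|,$$

where $\sigma$ ranges over the permutations of $[k]$. This is the symmetric-difference distance of [1], which counts each mismatched point twice. It is symmetric and satisfies the triangle inequality.

Write $\mathbb E$ for the average over $x\in X$. The $k$-means cost of $C$ under $f$ is

$$\mathrm{COST}(f,C)=\min_{\mu_1,\dots,\mu_k}\mathbb E\,\|f(x)-\mu_{C(x)}\|_2^2 .$$

The minimum is attained at the cluster means.

**Definition 1 (Uniqueness).** A mapping $f$ is *$(\eta,\epsilon)$-unique* if $\mathrm{COST}(f,\cdot)$ has a single minimizer $C^f$, and every clustering $P$ satisfies

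$$\Delta_X(C^f,P)\ge\epsilon\quad\Longrightarrow\quad \mathrm{COST}(f,P)\ge \mathrm{COST}(f,C^f)+\eta .$$

Decreasing $\eta$ preserves this property, so we take $0<\eta\le1$.

**Definition 2 (Sample complexity).** We write $m_{\mathcal F}(\beta,\delta)\le m$ if some learner has the following guarantee. For every $C^*$ and every sample size at least $m$, with probability at least $1-\delta$,

$$\Delta_X(C^*,C^{\hat f})\le\inf_{f\in\mathcal F}\Delta_X(C^*,C^f)+\beta .$$

### 4.2 Capacity

A class $H$ of real functions *pseudo-shatters* points $z_1,\dots,z_r$ if, for some thresholds $t_1,\dots,t_r$, the strings $(\mathbf 1[h(z_j)>t_j])_{j\le r}$ with $h\in H$ exhaust $\{0,1\}^r$. The largest such $r$ is $\mathrm{Pdim}(H)$. As in [1], we put

$$\mathrm{Pdim}(\mathcal F)=n\max_{i\le n}\mathrm{Pdim}(\mathcal F_i),$$

where $\mathcal F_i=\{f_i:f\in\mathcal F\}$ is the class of $i$-th coordinates.

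## 5 Results

**Theorem.** *Let $\mathcal F$ be a class of $(\eta,\epsilon)$-unique mappings $X\to[0,1]^n$. For all $\alpha>0$ and $\delta\in(0,1)$,*

$$m_{\mathcal F}(\epsilon+\alpha,\delta)\le\left\lceil\frac{8}{\alpha^2}\Big(k\ln k+2\,\mathrm{Pdim}(\mathcal F)\ln\frac{8n}{\eta}+\ln\frac2\delta\Big)\right\rceil .$$

*In particular, for every fixed $c>0$,*

$$m_{\mathcal F}\big((1+c)\epsilon,\delta\big)=\tilde O\!\left(\frac{k+\mathrm{Pdim}(\mathcal F)+\log(1/\delta)}{\epsilon^2}\right).$$

**Corollary.** *If the mappings are also linear from $\mathbb R^{d_1}$ to $\mathbb R^{d_2}$, the bounds hold with $d_1d_2$ in place of $\mathrm{Pdim}(\mathcal F)$.*

This follows because a $d_1$-dimensional vector space of functions has pseudo-dimension $d_1$ [6, Theorem 11.4].

### 5.1 The Learner

Before seeing the sample, choose a maximal set $G\subseteq\mathcal F$ whose clusterings are pairwise at $\Delta_X$-distance at least $\epsilon$. This set is finite, because $X$ has finitely many clusterings. Then return

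$$\hat f\in\arg\min_{g\in G}\Delta_S(C^*,C^g).$$

### 5.2 Relation to the Original Statement

**Accuracy.** In [1, 2], one symbol $\epsilon$ denotes both the uniqueness radius and the excess error. With its constants tracked, the argument in [1] aims at excess error $64\epsilon$. Our theorem allows any factor greater than $1$. It does not give the factor $1$, and no learner can.

**Proposition 1.** *For infinitely many $k$, there is a class of $(\eta,\frac14)$-unique mappings with $n\le k$, $\mathrm{Pdim}(\mathcal F)\le k$ and $1/\eta=k^{O(1)}$, for which $m_{\mathcal F}(\frac14,e^{-k})=\Omega(k^{9/8})$.*

The literal reading would give $\tilde O(k)$ for this class.

**Choice of learner.** The learner in [1], called TERM, minimizes empirical error over all of $\mathcal F$. Some restriction such as ours is needed, because the intermediate uniform convergence claim [1, Theorem 4] fails. Its proof requires covers on samples, but supplies only a cover on $X$.

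**Proposition 2.** *Fix $\epsilon\in(0,1)$. For infinitely many $k$, there is a class of $(\eta,\epsilon)$-unique mappings with $n\le k$, $\mathrm{Pdim}(\mathcal F)\le k$ and $1/\eta=k^{O(1)}$, and a target $C^*\in\{C^f:f\in\mathcal F\}$, with the following property. For a sample size $m=\Theta(k^{3/2})$, with probability $1-o(1)$, some $f\in\mathcal F$ has $\Delta_S(C^*,C^f)=0$ and $\Delta_X(C^*,C^f)>\frac12$.*

**Logarithms.** The original statement names only logarithms of $k$ and $1/\eta$. Our factor $\log(n/\eta)$ is also present in its proof, which divides the covering radius by $n$ [1, Proposition 2]. We do not remove this factor for the cube. It reflects the cube's squared diameter $n$, and it disappears when the range has unit size.

**Proposition 3.** *For mappings into the Euclidean unit ball, the Theorem holds with $O(\log(2k/\eta))$ in place of $\ln(8n/\eta)$.*

## 6 Proof

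### 6.1 Plan of Attack

1. Show that the members of $G$ are far apart as functions.
2. Deduce that $G$ is small.
3. Take a union bound over $G$.

We use two standard facts.

**Sauer–Shelah lemma** [13, 14]. If $V\subseteq\{0,1\}^T$ shatters no set of more than $D$ coordinates, then $|V|\le\sum_{j\le D}\binom Tj$.

**Hoeffding's inequality** [15]. Draw $m$ values uniformly, with or without replacement, from a finite population of numbers in $[0,1]$. Their mean exceeds the population mean by $t>0$ or more with probability at most $e^{-2mt^2}$. The same bound holds for the lower tail.

### 6.2 Different Clusterings Need Different Mappings

**Lemma 1.** *If $f,g:X\to[0,1]^n$ are $(\eta,\epsilon)$-unique and $\Delta_X(C^f,C^g)\ge\epsilon$, then $\mathbb E\|f-g\|_1\ge\eta$.*

*Proof.* Let $u(x)$ be the mean of $f$ over the cluster of $x$ in $C^f$. Let $v(x)$ be the mean of $g$ over the cluster of $x$ in $C^g$. Since $v$ is constant on the clusters of $C^g$, we have $\mathbb E\|f-v\|_2^2\ge\mathrm{COST}(f,C^g)$. Uniqueness, and the same argument with the roles exchanged, give

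$$\mathbb E\|f-v\|_2^2\ge\mathbb E\|f-u\|_2^2+\eta,\qquad \mathbb E\|g-u\|_2^2\ge\mathbb E\|g-v\|_2^2+\eta .$$

Add these and expand. All squared terms cancel, leaving

$$\mathbb E\langle f-g,\;u-v\rangle\ge\eta. \tag{1}$$

Every coordinate of $u-v$ lies in $[-1,1]$, so the left side is at most $\mathbb E\|f-g\|_1$. ∎

### 6.3 Counting

**Lemma 2.** *Let $Z$ be a finite set and $0<\rho\le1$. Let $H$ be a set of $N$ functions $Z\to[0,1]$ with $\mathrm{Pdim}(H)\le D$. If $|h-h'|$ has average at least $\rho$ for all distinct $h,h'\in H$, then $N\le(8/\rho)^{2D}$.*

*Proof.* Assume $N\ge2$, and pick an integer $T$ with $2\ln N\le\rho T\le4\ln N$. Draw $T$ independent uniform pairs $(z_j,t_j)\in Z\times[0,1]$. Assign to each $h$ the string $(\mathbf 1[h(z_j)>t_j])_{j\le T}$.

The strings of $h\ne h'$ differ in a given position with probability equal to the average of $|h-h'|$. They therefore coincide with probability at most $e^{-\rho T}\le N^{-2}$. Hence some draw makes all $N$ strings distinct.

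These strings shatter no more than $D$ coordinates, by the definition of pseudo-dimension. The Sauer–Shelah lemma and the binomial theorem give

$$N\le\sum_{j\le D}\binom Tj\le\Big(\frac8\rho\Big)^{D}\Big(1+\frac\rho8\Big)^T\le\Big(\frac8\rho\Big)^{D}\sqrt N. \qquad ∎$$

### 6.4 Proof of the Theorem

Regard each $g\in G$ as the real function $(x,i)\mapsto g_i(x)$ on $X\times[n]$. A pseudo-shattered set has at most $\mathrm{Pdim}(\mathcal F_i)$ points in $X\times\{i\}$, and so at most $\mathrm{Pdim}(\mathcal F)$ points in all. By Lemma 1, we may apply Lemma 2 with $\rho=\eta/n$. This gives

$$|G|\le(8n/\eta)^{2\,\mathrm{Pdim}(\mathcal F)}.$$

For $g\in G$ and a permutation $\sigma$, consider the fraction of points with $\sigma(C^*(x))\ne C^g(x)$. By Hoeffding's inequality, its values on $S$ and on $X$ differ by more than $\alpha/4$ with probability at most $2e^{-m\alpha^2/8}$. For the stated sample size, $2\,k!\,|G|\,e^{-m\alpha^2/8}\le\delta$. Take a union bound, then minimize over $\sigma$. With probability at least $1-\delta$,

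$$|\Delta_S(C^*,C^g)-\Delta_X(C^*,C^g)|\le\alpha/2\qquad\text{for all } g\in G.$$

Now let $f\in\mathcal F$. By maximality, some $g\in G$ has $\Delta_X(C^f,C^g)<\epsilon$. Since $\hat f$ minimizes the empirical error over $G$,

$$\Delta_X(C^*,C^{\hat f})\le\Delta_X(C^*,C^g)+\alpha\le\Delta_X(C^*,C^f)+\epsilon+\alpha. \qquad ∎$$

## 7 Conclusions and Future Work

The sample complexity bound follows from inequality (1), a counting argument and a union bound. The $k$-means objective is used only in Lemma 1. The bound holds at every fixed multiple of the uniqueness radius greater than $1$, and fails at the radius itself.

Like TERM, our learner is not designed to be computationally efficient. It would be useful to identify classes for which a suitable set $G$ can be searched efficiently.

## Appendix: Proofs of the Propositions

### A.1 A Construction

In this subsection, *cost* means $|X|\cdot\mathrm{COST}$. We first show that one extra coordinate can break ties in any desired way.

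**Lemma 3.** *For $\theta\in\{0,1\}$, let $\phi_\theta:X\to[-M,M]^b$, and let $\mathcal P_\theta$ be its set of optimal $k$-clusterings. Suppose that, for each $\theta$:*

- *every member of $\mathcal P_\theta$ has $k$ nonempty clusters;*
- *any two members are at distance less than $\epsilon$;*
- *every other clustering costs at least $\gamma$ more.*

*Then $\mathcal P_0\cup\mathcal P_1=\{C^f:f\in\mathcal F\}$ for a class $\mathcal F$ of $(\eta,\epsilon)$-unique mappings into $(0,1)^{b+1}$, with $\eta=\gamma/(16M^2|X|)$ and $\mathrm{Pdim}(\mathcal F)\le b+1$.*

*Proof.* List the pairs $(\theta_j,P_j)$ with $P_j\in\mathcal P_{\theta_j}$, for $j=1,2,\dots$. Put

$$f^{(j)}(x)=\Big(\tfrac12\mathbf 1+\frac{\phi_{\theta_j}(x)}{4M},\ \ \tau\,\big(jk+P_j(x)\big)\Big),$$

with $\tau>0$ small enough that the last coordinate is always below $1$. That coordinate adds nothing to the cost of $P_j$, and adds a positive amount for every other clustering. So $P_j$ is the single optimum, and $f^{(j)}$ is $(\eta,\epsilon)$-unique.

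Each of the first $b$ coordinate classes contains at most two functions. The last is totally ordered pointwise. Hence none pseudo-shatters two points. ∎

**Blocks.** Let $b$ be large and even, and let $1\le s\le b/2$ be an integer. Put $p=s/b$ and $q=1-p$. Take $b$ blocks of $b$ points, with two marked points in each. An *$s$-split* divides a block into two clusters: one of size $s$ containing the first marked point, and one containing the second.

Define $\phi$ into $\mathbb R^b$ as follows. In each block, send the marked points to $\sqrt{1-p^2}\,e_1$ and $-\sqrt{1-q^2}\,e_1$, and the other points to $e_2,\dots,e_{b-1}$. Then translate block $j$ by $2bj\,e_b$.

**Lemma 4.** *With at most $2b$ clusters, the optimal clusterings under $\phi$ are exactly those that $s$-split every block. All others cost at least $b^{-4}$ more.*

*Proof.* A cluster meeting two blocks costs at least $2b^2$, while a clustering with no such cluster costs at most $b^2$. So consider clusterings whose clusters lie within blocks. In untranslated coordinates, a nonempty cluster $A$ costs

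$$\sum_{x\in A}\|\phi(x)\|_2^2-\frac{\|\sum_{x\in A}\phi(x)\|_2^2}{|A|}=\sum_{x\in A}\|\phi(x)\|_2^2-1+\frac{w(A)}{|A|}.$$

Here $w(A)$ is $0$, $p^2$ or $q^2$ when $A$ contains no marked point, only the first, or only the second. When it contains both,

$$w(A)=2-\big(\sqrt{1-p^2}-\sqrt{1-q^2}\big)^2\ge1+p^2.$$

Sum $w(A)/|A|$ over the clusters of one block. If the marked points share a cluster, the sum is at least $1/b+b^{-3}$. If they lie in different clusters, of sizes $i$ and $j$, Cauchy–Schwarz gives

$$\frac{p^2}{i}+\frac{q^2}{j}\ge\frac1{i+j}\ge\frac1b,$$

with equality throughout exactly when $(i,j)=(s,b-s)$. The excess over $1/b$ is a multiple of $1/(b^2ij)$, so it is at least $b^{-4}$ when nonzero.

Finally, the terms $-1$ sum to at least $-2b$, and $s$-splitting every block attains this. ∎

If two clusterings both cut every block in two, their best matching can be chosen block by block. Splits $\{A,A^c\}$ and $\{B,B^c\}$ of a block then mismatch on $\min(|A\triangle B|,\,b-|A\triangle B|)$ points.

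Both applications of Lemma 3 below have $M,|X|=O(b^2)$ and $\gamma=b^{-4}$. Thus $1/\eta=O(b^{10})$.

### A.2 Proof of Proposition 1

Take $s=b/2$ and $k=2b+2$. Add to the blocks three disjoint nonempty sets $U_0,U_1,Z$, with $|Z|=t=\lceil b^{7/4}\rceil$ and $|X|=4b^2+1$. Extend $\phi$ to $\phi_\theta$ by sending $U_i$ to $2b(b+1+i)e_b$, and sending $Z$ to the same point as $U_\theta$.

A cluster meeting two of the $b+2$ locations costs at least $2b^2$. A clustering with no such cluster has at most $2b$ clusters left for the blocks. By Lemma 4, the members of $\mathcal P_\theta$ therefore $s$-split every block and have the further clusters $U_\theta\cup Z$ and $U_{1-\theta}$. The gap remains at least $b^{-4}$.

Two members of $\mathcal P_\theta$ mismatch on at most $b^2/2$ points, so their distance is below $\frac14$. Let $\mathcal F$ be the class given by Lemma 3.

Choose $\theta$ uniformly, and then $C^*$ uniformly from $\mathcal P_\theta$. Let $m=\lfloor b^{9/8}\rfloor$. Fix the learner's randomness and a sample $S$ that misses $Z$. The expert's answer is independent of $\theta$ and takes at most $2^m$ values.

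*Errors on the blocks.* Encode the splits of the blocks by a string in $\{0,1\}^{b^2}$. The string of the target is uniform over a set of size

$$\binom{b-2}{b/2-1}^b\ge \frac{2^{b^2}}{(4b)^{b}}.$$

Fix an output and one of the $2^b$ blockwise matchings. By Hoeffding's inequality, at most $2^{b^2}e^{-2t^2/b^2}$ strings give $b^2/2-t$ or fewer mismatches. So the learner has this few mismatches on the blocks with probability at most

$$2^m(8b)^b\,e^{-2b^{3/2}}=o(1).$$

*Errors on $Z$.* With probability $\frac12$, the output clustering lies in $\mathcal P_{1-\theta}$. This adds $t$ mismatches.

For large $b$, there are therefore at least $b^2/2+1$ mismatches with probability at least $\frac13$. In that case the error is at least $(b^2+2)/(4b^2+1)>\frac14$, although the best mapping has error $0$.

The sample misses $Z$ with probability at least

$$\Big(1-\frac{t}{|X|-m}\Big)^m=e^{-O(b^{7/8})}.$$

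Hence, for large $b$, every learner fails on some target with probability greater than $e^{-k}$. ∎

### A.3 Proof of Proposition 2

Let $X$ consist of the blocks, with $k=2b$ and $s=\lfloor\epsilon b/4\rfloor$. Let $C^*$ be a $(b/2)$-split of every block. Take $\phi_0=\phi$, and let $\phi_1(x)=C^*(x)\,e_1$.

Members of $\mathcal P_0$ are at mutual distance at most $4(s-1)/b<\epsilon$. Also $\mathcal P_1=\{C^*\}$, with gap at least $\frac12$. So Lemma 3 applies. Every member of $\mathcal P_0$ is at distance at least $1-2s/b>\frac12$ from $C^*$.

Let $m=\lfloor b^{3/2}\rfloor$. By Hoeffding's inequality, with probability $1-b\,e^{-\Omega(\sqrt b)}$ every block contains fewer than $s$ sample points. In each block, take the first marked point together with the sample points in its $C^*$-cluster. Pad this set to size $s$ with unsampled, unmarked points of the block. The resulting $s$-splits form a member of $\mathcal P_0$ that agrees with $C^*$ on $S$. ∎

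### A.4 Proof of Proposition 3

Only the bound on $|G|$ changes. Let $d=\max_i\mathrm{Pdim}(\mathcal F_i)$. We may assume $d\ge1$, since otherwise $|\mathcal F|=1$. Put $\rho=\eta/(12\sqrt k)$.

For $f\in G$, let $w_i$ be the least positive integer with $\mathbb Ef_i^2\le w_i/n$. Then $\sum_iw_i\le2n$, so at most $4^n$ vectors $w$ occur. Restrict attention to the members of $G$ with one such vector, and put $a_i=\sqrt{w_i/n}$.

Clipping $f_i$ to $[-a_i/\rho,\,a_i/\rho]$ changes it on average by at most $\rho\,\mathbb Ef_i^2/a_i\le\rho a_i$. Clipping is monotone, so it does not increase pseudo-dimension. Choose a maximal set of clipped $i$-th coordinates at pairwise average distance at least $\rho a_i$. After rescaling, Lemma 2 bounds its size by $(16/\rho^2)^{2d}$. Each $f_i$ is within average distance $2\rho a_i$ of a representative in this set.

Suppose distinct $f,g$ have the same representatives in all coordinates. Cluster means lie in the unit ball, so the functions in (1) satisfy $\sum_i\|u_i\|_\infty^2\le k$ and $\sum_i\|v_i\|_\infty^2\le k$. Inequality (1) did not use the range of the mappings. Together with Cauchy–Schwarz it gives

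$$\eta\le\sum_i4\rho a_i\,\|u_i-v_i\|_\infty\le4\rho\cdot\sqrt2\cdot2\sqrt k<\eta,$$

a contradiction. Thus $|G|\le4^n(16/\rho^2)^{2nd}$, and $\ln|G|=O\big(\mathrm{Pdim}(\mathcal F)\log(2k/\eta)\big)$. ∎
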